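# Hausdorff Matching of Convex Sets beyond Lipschitz Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization, over rigid motions and up to an additive error $\epsilon$, of the Hausdorff distance between two compact subsets of the unit ball of $R^N$, where $N\ge2$ is fixed. The sets are accessed through evaluations of the two directed Hausdorff distances. Lipschitz optimization solves the problem with $O(\epsilon^{-N(N+1)/2})$ evaluations. For convex sets we give a deterministic algorithm that uses $\epsilon^{-N(N-1)/4}$ evaluations and operations, up to logarithmic factors. In $R^3$ the exponent falls from $6$ to $3/2$. Under the Strong Exponential Time Hypothesis, no deterministic algorithm has a smaller exponent in this model. For arbitrary compact sets we prove, unconditionally, that the exponent of Lipschitz optimization is optimal in the same model.

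**Key words:** Convex sets, Global optimization, Hausdorff matching, Lower bounds, Rigid motions

## 1. Introduction

To compare an object with a model, one first has to move the model into its best position. We ask how much work is needed to find that position, with guaranteed accuracy, when the fit is measured by the Hausdorff distance.

For nonempty compact sets $A,B\subset R^N$, define

$$h(A,B)\equiv\max_{x\in A}d(x,B),\qquad H(A,B)\equiv\max\{h(A,B),h(B,A)\}.$$

Given an object $A$ and a model $K$, the matching problem is

$$\mathrm{opt}\equiv\min_{R\in SO(N),\ t\in R^N}H(A,RK+t).\tag{1}$$

After translating the sets and changing the scale, we assume that both lie in the unit ball. A motion is *$\epsilon$-optimal* if its value is at most $\mathrm{opt}+\epsilon$, where $0<\epsilon<1/2$. We write $D\equiv N(N-1)/2$ for the dimension of $SO(N)$.

An *evaluation* takes a motion $(R,t)$ and a tolerance, and returns $h(RK+t,A)$ and $h(A,RK+t)$ within that tolerance. The *cost* of an algorithm is its number of evaluations and elementary operations, in the worst case over the sets. All numbers are rationals of length polylogarithmic in $1/\epsilon$.

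The earlier work closest to ours is the following.

- For finite sets
  - Chew et al. [5] solve the planar problem exactly. Goodrich et al. [8] obtain constant factor approximations of the directed problem in $R^2$ and $R^3$.
  - Dym and Kovalsky [7] halve the exponent of Lipschitz branch and bound for least squares registration. Their objective must be a minimum of smooth functions, which excludes (1).
- For compact sets
  - Aichholzer et al. [1] eliminate the translation by means of reference points, losing a constant factor in the distance.
  - Llanas and Sainz [12, Theorem 4] prove that in $R^3$ the set $RK+t$ is a Lipschitz function of the six parameters of the motion. They also give bounded search domains for convex sets. Thus (1) becomes a Lipschitz optimization problem, solvable with $O(\epsilon^{-6})$ evaluations.
  - Oles et al. [14] give Lipschitz estimates in every dimension. Their grid and multiscale searches use $O(\epsilon^{-D-N})$ evaluations.
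- For convex sets
  - Matching without rotations is a convex problem; see König [11]. Solving it at every point of an $\epsilon$-net of $SO(N)$ gives cost $\tilde O(\epsilon^{-D})$. We know of no better earlier bound that is uniform over convex sets.

We prove three theorems, for every fixed $N\ge2$.

- If $A$ and $K$ are convex, an $\epsilon$-optimal motion can be found at cost $\tilde O(\epsilon^{-D/2})$ (Theorem 1). No smoothness, symmetry or uniqueness of the minimizer is assumed.
- Under the Strong Exponential Time Hypothesis (SETH), no deterministic algorithm for convex sets has cost $O(\epsilon^{-D/2+\gamma})$ with $\gamma>0$ (Theorem 2).
- For arbitrary compact sets, $\Omega(\epsilon^{-D-N})$ evaluations are necessary (Theorem 3). So the exponent that follows from [12] can be lowered in this model only by restricting the sets.

Linearizing the rotation in a small cell is an established device; see Hartley and Kahl [9]. Here it is not enough. One directed distance is convex in $(R,t)$, but the other is convex in $(R,R^Tt)$. Linearizing the product $R^Tt$ on cubes of side $\sqrt\epsilon$ in all the variables takes $\epsilon^{-(D+N)/2}$ cubes, which in $R^3$ is again $\epsilon^{-3}$.

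We avoid this by a dichotomy. At each scale, either the error in $R^Tt$ can be repaired by a fixed point argument, or a penalized objective grows quadratically along a suitably tilted tube of motions. In the second case the translation can be located by repeated halving, and only $O(\epsilon^{-D/2})$ tubes have to be tried.

Section 2 collects auxiliary results. Section 3 contains the algorithm and its running time for polytopes. Section 4 contains the lower bounds.

We denote the Euclidean norm by $|\cdot|$, the operator norm by $\|\cdot\|$, and $\max(x,0)$ by $x_+$. The open and closed balls are $B_r(c)$ and $\bar B_r(c)$; the center is omitted when it is the origin. Implied constants depend only on $N$ unless we say otherwise, and $\tilde O$ hides powers of $\log(1/\epsilon)$.

## 2. Auxiliary Results

We have $\mathrm{opt}\le2$, so every optimal translation has norm at most $4$. We put $J\equiv[-4,4]^N$. In Sections 2 and 3, $A$ and $K$ are convex.

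For an arbitrary $N\times N$ matrix $X$ and vectors $t,s$, define

$$\Phi(X,t,s)\equiv\max\Big\{\max_{x\in K}d(Xx+t,A),\ \max_{a\in A}d(X^Ta-s,K)\Big\}.$$

LEMMA 1. *The function $\Phi$ is jointly convex, and $1$-Lipschitz in each of its three arguments. If $R\in SO(N)$, then*

$$\Phi(R,t,s)=\max\{h(RK+t,A),\,h(A,RK+Rs)\}.$$

*In particular, two evaluations give $\Phi(R,t,s)$, and $H(A,RK+t)=\Phi(R,t,R^Tt)$.*

*Proof.* The distance to a convex set is convex and $1$-Lipschitz, and $|x|,|a|\le1$. Moreover, $d(R^Ta-s,K)=d(a,RK+Rs)$. □

Let $\mathcal S(r)$ be the $D$-dimensional box of skew-symmetric matrices with entries in $[-r,r]$. For $\Omega$ skew-symmetric, the Cayley transform

$$Q(\Omega)\equiv(I+\Omega/2)(I-\Omega/2)^{-1}=I+\Omega+O(\|\Omega\|^2)$$

is a rotation that depends smoothly and rationally on $\Omega$. Every rotation with $\|R-I\|\le r\le1$ equals $Q(\Omega)$ for some $\Omega\in\mathcal S(2r)$. Multiplying a fixed rational $1/2$-net of $SO(N)$ by the transforms of a grid, we can list a rational $\sigma$-net with $O(\sigma^{-D})$ elements.

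Let $\mathcal T_R\equiv\{(I+\Omega)R:\Omega^T=-\Omega\}$ be the affine tangent space of $SO(N)$ at $R$.

LEMMA 2. *For every rotation $R$ and every matrix $X$, there is $X'\in\mathcal T_R$ such that*

$$\|X'-R\|\le\|X-R\|,\qquad \|X'-X\|\le\tfrac12\big(\|X^TX-I\|+\|X-R\|^2\big).$$

*Proof.* Put $Y=XR^T$, let $\Omega$ be the skew-symmetric part of $Y-I$, and take $X'=(I+\Omega)R$. Then $\|\Omega\|\le\|Y-I\|$ and

$$2(Y-I-\Omega)=(Y^TY-I)-(Y-I)^T(Y-I).\qquad\square$$

LEMMA 3. *Let $g$ be convex and $L$-Lipschitz on a box of diameter $\Delta$ and fixed dimension $m$. From $O(\log^m(2+L\Delta/\eta))$ values of $g$, each with error at most $\eta$, one can find a point $x$ with $g(x)\le\min g+O(\eta)$.*

This is [4, Lemma 15] after a rescaling of the box. The method is nested trisection, and its other work is proportional to the number of values used.

Lemma 3 also minimizes over the unit ball, if we apply it to $g(u)+L(|u|-1)_+$ on $[-1,1]^N$. We shall combine this with the standard formula

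$$h(C,C')=\max_{|u|\le1}\big(\varphi_C(u)-\varphi_{C'}(u)\big),\tag{2}$$

where $C,C'$ are compact convex sets and $\varphi_C(u)\equiv\max_{x\in C}u\cdot x$.

## 3. Matching of Convex Sets under Rigid Motions

Fix a power of two $\sigma\le1/2$, which will be of order $\sqrt\epsilon$, and a level $\delta\in[0,2]$. In Sections 3.1 and 3.2 we assume that $\delta\ge\mathrm{opt}$, and we look for a motion of value $\delta+O(\sigma^2)$. The analysis refers to a fixed optimal motion $(R_*,t_*)$, unknown to the algorithm. We put $s_*\equiv R_*^Tt_*$, so that $t_*,s_*\in J$.

The procedures below always terminate within their stated cost. The hypotheses are needed only for the quality of their output.

### 3.1. REGULAR SCALES AND LOCAL SEARCH

The linearization of $X^Tt$ at a motion $(R_0,t_0)$ is the affine map

$$\ell_0(X,t)\equiv R_0^Tt+(X-R_0)^Tt_0=X^Tt-(X-R_0)^T(t-t_0).\tag{3}$$

We write $\ell_*$ for the linearization at $(R_*,t_*)$.

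Fix a simplex $P$ with integer vertices and a constant $\Lambda$ such that

$$\bar B_{16N^2}\subset P\subset\bar B_{\Lambda-5}.$$

For $0<\mu\le1$ and $p\in R^N$, define

$$v_\mu(p)\equiv\min_{X\in\mathcal T_{R_*},\ t\in R^N}\Big\{\frac1\Lambda\big(\Phi(X,t,\ell_*(X,t)+p)-\delta\big)_++\sigma\|X-R_*\|+\sigma\mu|t-t_*|\Big\}.$$

The minimum exists by coercivity, and $v_\mu$ is convex by Lemma 1. The choice $(X,t)=(R_*,t_*)$ shows that $0\le v_\mu(p)\le|p|/\Lambda$.

We call the scale $\mu$ *regular* if

$$v_\mu(p)\le\sigma^2\quad\text{whenever }|p|\le\Lambda\sigma^2/\mu.$$

The scale $1$ is always regular.

At a regular scale, it suffices to know the translation within $\sigma/\mu$. The argument is in the spirit of Robinson's stability theorem [15].

PROPOSITION 1. *There is a procedure of cost $\log^{O(1)}(1/\sigma)$ that takes $\mu\in[\sigma,1]$ and $(R_0,t_0)\in SO(N)\times J$, and returns a motion. If $\mu$ is regular and*

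$$\|R_0-R_*\|\le\sigma,\qquad|t_0-t_*|\le\sigma/\mu,$$

*then this motion has value at most $\delta+O(\sigma^2)$.*

*Proof.* Put $r=\sigma^2/\mu$ and $X_\Omega=(I+\Omega)R_0$. Consider the box

$$Z=\mathcal S(2\sigma)\times\big(t_0+[-2\sigma/\mu,2\sigma/\mu]^N\big)$$

and the jointly convex function

$$G(\Omega,t,p)=\Phi\big(X_\Omega,t,\ell_0(X_\Omega,t)+p\big).$$

For $(\Omega,t)\in Z$, we can compute $G$ within $O(\sigma^2)$ by replacing the first argument of $\Phi$ with the rotation $Q(\Omega)R_0$.

We first show that, for a suitable constant $C$, the closed convex set

$$V=\{p:\ \min_ZG(\cdot,\cdot,p)\le\delta+C\sigma^2\}$$

contains $rP$. Let $|p|\le\Lambda r$. Regularity gives $X\in\mathcal T_{R_*}$ and $t$ with

$$\Phi(X,t,\ell_*(X,t)+p)\le\delta+\Lambda\sigma^2,\qquad\|X-R_*\|\le\sigma,\qquad|t-t_*|\le\sigma/\mu.$$

Put $p'=p+\ell_*(X,t)-\ell_0(X,t)$. By (3), $|p'-p|\le r+4r$.

We have $\|X^TX-I\|\le\sigma^2$ and $\|X-R_0\|\le2\sigma$. Lemma 2 therefore gives $\Omega\in\mathcal S(2\sigma)$ with $\|X_\Omega-X\|\le3\sigma^2$. Then $(\Omega,t)\in Z$ and $G(\Omega,t,p')\le\delta+O(\sigma^2)$, so $p'\in V$ if $C$ is large enough.

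Thus $\bar B_{\Lambda r}\subset V+\bar B_{5r}$. Comparing support functions, we obtain $V\supset\bar B_{(\Lambda-5)r}\supset rP$.

The procedure minimizes $G(\cdot,\cdot,p)$ over $Z$, by Lemma 3, for each of the $N+1$ vertices $p$ of $rP$. It interpolates the resulting points by an affine map $p\mapsto(\Omega(p),t(p))$ from $rP$ into $Z$. By convexity,

$$G(\Omega(p),t(p),p)\le\delta+O(\sigma^2)\quad\text{for all }p\in rP.\tag{4}$$

Now define

$$T(p)=(\Omega(p)R_0)^T\,(t(p)-t_0).$$

On $\bar B_{16N^2r}$ the two affine factors have norms at most $2N\sigma$ and $2N\sigma/\mu$. Their Lipschitz constants are at most these bounds divided by $16N^2r$. Hence $T$ maps this ball into $\bar B_{4N^2r}$, with Lipschitz constant at most $1/2$.

Starting from $0$, and rounding each iterate within $\sigma^2$, we reach in $O(\log(1/\sigma))$ iterations a point $p$ with $|T(p)-p|=O(\sigma^2)$. The procedure returns $R=Q(\Omega(p))R_0$ and $t=t(p)$. By (3),

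$$\ell_0(X_{\Omega(p)},t)+p=X_{\Omega(p)}^Tt+p-T(p)=R^Tt+O(\sigma^2).$$

The result follows from (4) and Lemma 1. □

### 3.2. IRREGULAR SCALES AND SEARCH ALONG TUBES

For $R\in SO(N)$ and $t,s\in J$, define the penalized objective

$$E(R,t,s)\equiv\big(\Phi(R,t,s)-\delta\big)_++\mu|s-R^Tt|.$$

It is bounded by a constant and vanishes at $(R_*,t_*,s_*)$. We abbreviate

$$E=E(R,t,s),\qquad a=\|R-R_*\|,\qquad y=\mu(t-t_*).$$

LEMMA 4. *If $\mu$ is not regular, there is a unit vector $w$ such that, for all $R\in SO(N)$ and $t,s\in J$,*

$$w\cdot(R_*R^T-I)y\le E+O(a^2+\sigma^2+\sigma|y|),\tag{5}$$

$$|w\cdot y|\le E+O(a+\sigma).\tag{6}$$

*Proof.* The closed convex set $\{v_\mu\le\sigma^2\}$ omits a point of norm at most $\Lambda\sigma^2/\mu$. By separation, there is a unit vector $e$ with $\mu\,e\cdot p\le\Lambda\sigma^2$ on this set.

Since $v_\mu$ is convex and $v_\mu(0)=0$, the set contains $\sigma^2p/(\sigma^2+v_\mu(p))$ for every $p$. Hence $\mu\,e\cdot p\le\Lambda(\sigma^2+v_\mu(p))$. This means that, for all $X\in\mathcal T_{R_*}$ and all $t',p$,

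$$\mu\,e\cdot p\le\big(\Phi(X,t',\ell_*(X,t')+p)-\delta\big)_++\Lambda\sigma\big(\|X-R_*\|+\mu|t'-t_*|+\sigma\big).\tag{7}$$

Put $w=R_*e$.

To prove (5), use Lemma 2 to choose $X\in\mathcal T_{R_*}$ with $\|X-R_*\|\le a$ and $\|X-R\|\le a^2/2$. Take $t'=t$ and $p=s-\ell_*(R,t)$. The value of $\Phi$ in (7) is then $\Phi(R,t,s)+O(a^2)$. By (3),

$$\mu\,e\cdot p=\mu\,e\cdot(s-R^Tt)+w\cdot(R_*R^T-I)y.$$

Since $2\sigma a\le\sigma^2+a^2$, this gives (5).

To prove (6), observe that $t$ and $s$ occur in different terms of the maximum defining $\Phi$. Consequently, both $\Phi(R_*,t,s_*)$ and $\Phi(R_*,t_*,s)$ are at most $\max\{\Phi(R,t,s)+a,\delta\}$. We apply (7) twice with $X=R_*$.

- For $t'=t$ and $p=s_*-R_*^Tt$, the left side is $-w\cdot y$.
- For $t'=t_*$ and $p=s-s_*$, the left side is $w\cdot y+\mu\,e\cdot(s-R^Tt)+O(a)$.

As $|y|=O(1)$, these two inequalities give (6). □

Inequality (5) becomes useful when the rotation is made to vary with the translation. Given $0<\kappa<1$, a vector $u\in\bar B_1$ and a rotation $R_1$, put

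$$\Gamma(t)\equiv\kappa\mu\,(tu^T-ut^T),\qquad R(\Omega,t)\equiv Q(\Gamma(t))\,Q(\Omega)\,R_1.$$

The *tube* with parameters $(\mu,u,R_1)$ is the set of motions $(R(\Omega,t),t)$ with $\Omega\in\mathcal S(2\sigma)$ and $t\in J$.

LEMMA 5. *There is a rational $\kappa$, depending only on $N$, with the following property. Let $\mu$ be irregular, let $w$ be given by Lemma 4, and let $|u-w|\le\kappa$. If the tube contains $(R_*,t_*)$, then for every $(R,t)$ in the tube and every $s\in J$,*

$$\mu^2|t-t_*|^2=O\big(E(R,t,s)+\sigma^2\big).$$

*Proof.* Until $\kappa$ is chosen, the implied constants are independent of it. We have $\|\Gamma\|=O(\kappa)$ on $J$, and

$$\Gamma(t_*)-\Gamma(t)=\kappa(uy^T-yu^T).$$

At arguments of norm $O(\kappa)$, both $Q$ and its derivative differ from the identity by $O(\kappa)$. Therefore

$$\begin{aligned}R_*R^T-I&=\big(Q(\Gamma(t_*))-Q(\Gamma(t))\big)Q(\Gamma(t))^T+O(\sigma)\\&=\kappa(wy^T-yw^T)+O(\kappa^2|y|+\sigma).\end{aligned}$$

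In particular, $a=O(\kappa|y|+\sigma)$. Substitution in (5) gives

$$\kappa\big(|y|^2-(w\cdot y)^2\big)\le E+O(\kappa^2|y|^2+\sigma|y|+\sigma^2).$$

Squaring (6) and using $E=O(1)$, we get $(w\cdot y)^2=O(E+\kappa^2|y|^2+\sigma^2)$. Hence

$$\kappa|y|^2\le C\big(E+\kappa^2|y|^2+\sigma|y|+\sigma^2\big)$$

for a constant $C\ge1$. Fix $\kappa\le1/(4C)$. Since $C\sigma|y|\le\kappa|y|^2/4+C^2\sigma^2/\kappa$, the terms containing $y$ can be absorbed in the left side. □

From now on, $\kappa$ has this value.

PROPOSITION 2. *There is a procedure of cost $\log^{O(1)}(1/\sigma)$ that takes a tube and returns $O(1)$ of its motions. Suppose that the tube contains $(R_*,t_*)$, and that either $\mu=\sigma/2$ or the hypotheses of Lemma 5 hold. Then some returned motion $(R_0,t_0)$ satisfies*

$$\|R_0-R_*\|\le\sigma,\qquad|t_0-t_*|\le\sigma/(2\mu).$$

*Proof.* Write $R_*=R(\Omega_*,t_*)$ with $\Omega_*\in\mathcal S(2\sigma)$. Let $m>4$ be an integer constant, chosen below. We maintain a box $J'\subset J$ that contains $t_*$ and has sides at most $\Delta$. Initially $J'=J$ and $\Delta=8$.

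While $\lambda\equiv\mu\Delta/m$ is at least $\sigma$, we perform the following step. No step is performed if $\mu=\sigma/2$.

Divide $J'$ into $m^N$ congruent boxes $J''$. Both $R(\Omega,t)$ and $R(\Omega,t)^T(\mu t)$ are smooth functions of $(\Omega,\mu t)$ with bounded first and second derivatives. On $\mathcal S(2\sigma)\times J''$ they are therefore within $O(\lambda^2)$ of their first order Taylor polynomials. By Lemma 1, the function

$$(\Omega,t,s)\mapsto E(R(\Omega,t),t,s)$$

is within $O(\lambda^2)$ of a convex, $O(1)$-Lipschitz function on $\mathcal S(2\sigma)\times J''\times J$.

Apply Lemma 3 on each of these boxes, computing $E$ within $O(\sigma^2)$. Keep the point $(\Omega,t,s)$ with the least computed value. One of the boxes contains the zero $(\Omega_*,t_*,s_*)$, so the point kept has $E=O(\lambda^2)$. Lemma 5 then gives $|t-t_*|=O(\Delta/m)$, with a constant independent of $m$.

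Choose $m$ so that this bound is at most $\Delta/4$. The step ends by replacing $J'$ with $J\cap(t+[-\Delta/4,\Delta/4]^N)$ and halving $\Delta$.

After $O(\log(1/\sigma))$ steps we have $\mu\Delta<m\sigma$. In the variables $(\Omega,\mu t)$, the box $\mathcal S(2\sigma)\times J'$ now has diameter $O(\sigma)$. We return the motions given by a sufficiently fine grid in it, with a constant number of points. □

### 3.3. THE ALGORITHM

THEOREM 1. *Let $N\ge2$ be fixed, and let $A,K$ be nonempty compact convex subsets of the unit ball of $R^N$. An $\epsilon$-optimal motion can be found deterministically at cost*

$$\tilde O\big(\epsilon^{-N(N-1)/4}\big).$$

*The evaluations are needed only with tolerance $c\epsilon$, where $c>0$ depends on $N$.*

*Proof.* Fix a rational $\kappa$-net of $\bar B_1$. Given $\delta$, proceed as follows.

1. Form all tubes $(\mu,u,R_1)$ with $\mu\in\{1/2,1/4,\dots,\sigma/2\}$, with $u$ in this net, and with $R_1$ in a $\sigma$-net of $SO(N)$.
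2. Apply Proposition 2 to each tube.
3. Apply Proposition 1, at scale $2\mu$, to each motion obtained, and evaluate the result with tolerance $\sigma^2$.

The cost is $\sigma^{-D}\log^{O(1)}(1/\sigma)$.

Suppose that $\delta\ge\mathrm{opt}$. Let $2\mu$ be the smallest regular scale in $\{1,1/2,\dots,\sigma\}$; it exists because $1$ is regular. If $\mu=\sigma/2$, choose any $u$ in the net. Otherwise $\mu$ is irregular, and we choose $u$ within $\kappa$ of the vector $w$ of Lemma 4.

Next choose $R_1$ within $\sigma$ of $Q(\Gamma(t_*))^TR_*$. Then $Q(\Gamma(t_*))^TR_*R_1^T=Q(\Omega_*)$ for some $\Omega_*\in\mathcal S(2\sigma)$, so this tube contains $(R_*,t_*)$. By Propositions 2 and 1, Step 3 produces a motion of value at most $\delta+C_0\sigma^2$, where $C_0$ depends only on $N$.

For arbitrary $\delta\in[0,2]$, call the run successful if some value computed at the end of Step 3 is at most $\delta+(C_0+1)\sigma^2$. Success provides a motion of value at most $\delta+(C_0+2)\sigma^2$. Failure proves that $\delta<\mathrm{opt}$.

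The identity has value at most $2$. Bisection of $[0,2]$ down to length $\sigma^2$ therefore gives a motion of value at most $\mathrm{opt}+(C_0+3)\sigma^2$. We take for $\sigma$ the largest power of two with $(C_0+3)\sigma^2\le\epsilon$. Tolerance $\sigma^2$ suffices in all the evaluations. □

For polytopes we can also account for the work inside the evaluations.

COROLLARY 1. *If $A$ and $K$ are given as convex hulls of at most $n$ points of the unit ball, an $\epsilon$-optimal motion can be found with $\tilde O(n+\epsilon^{-(N-1)(N+2)/4})$ arithmetic operations. In $R^3$ this is $\tilde O(n+\epsilon^{-5/2})$.*

*Proof.* We use two results of [3]; see also [4, Lemma 5]. For a set of $n$ points and any fixed $\alpha>0$, the following can be built in time $O(n\log(1/\tau)+\tau^{-(N-1)/2-\alpha})$.

- A subset of $O(\tau^{-(N-1)/2})$ points whose width in every direction is at least $1-\tau$ times that of the set.
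- A structure that, given a direction, returns in time $O(\log^2(1/\tau))$ two points of the set with this property in that direction.

The convex hull of the subset is within $2\tau$ of the polytope. The structure gives the support function within $O(\tau)$ on $[-1,1]^N$. By (2) and Lemma 3, the distance from a point to either polytope is then computed within $O(\tau)$ in polylogarithmic time.

Doing this for the moved points of both subsets performs an evaluation in time $\tilde O(\tau^{-(N-1)/2})$. Take $\alpha=1/2$, take for $\tau$ a small constant multiple of $\epsilon$, and apply Theorem 1. □

## 4. Lower Bounds

### 4.1. CONVEX SETS

SETH [10] asserts that for every $\theta>0$ there is a $k$ such that satisfiability of $k$-CNF formulas in $\nu$ variables cannot be decided in time $O(2^{(1-\theta)\nu})$.

We shall store a truth assignment in the digits of the $D$ entries of a rotation that lie below the diagonal. The digits of all entries at a sparse set of positions are guessed in advance. Any $k$ stored digits can then be read from a single vector $Rx$, because the digits that interfere can be shifted to guessed positions. Sparse sets that contain a translate of every small configuration are a known tool; see [2].

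Fix $k$ and $0<\gamma<1/2$. In this subsection, constants may depend on $N$, $k$ and $\gamma$. Choose distinct primes $p_1,\dots,p_k\ge N^2k/\gamma$, and put

$$\Pi=p_1\cdots p_k,\qquad b=\lceil(2D/\gamma)\log_2(20N)\rceil,\qquad q=2^b,\qquad\beta=20Nq.$$

A *shift* is a vector $s\in Z^N$ with $s_1=0$ and $(l-1)\Pi\le s_l<l\Pi$ for all $l$. Let $\mathcal X$ consist of the coordinate vectors $e_l$ and the vectors $x_s=(\beta^{s_1},\dots,\beta^{s_N})$. No two of them are proportional. Put $\hat x=x/|x|$ and $U=\{\pm\hat x:x\in\mathcal X\}$. The set $U$ has constant size.

LEMMA 6. *There is a rational $\alpha>0$ with the following property. If $R$ is orthogonal and $h(RU,U)\le\alpha$, then, after replacing $R$ by $-R$ if necessary, each $v\in U$ is the only point of $U$ within $\alpha$ of $Rv$.*

*Proof.* The vectors $\pm e_l$ are the only elements of $U$ that are orthogonal to another element. So an orthogonal map preserving $U$ is a signed permutation. Each $x_s$ has positive, strictly increasing coordinates, hence the map is $\pm I$.

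Let $3\alpha_0$ be the least distance between points of $U$. By compactness, for small $\alpha\le\alpha_0$ the hypothesis forces $R$ to be within $\alpha_0$ of $I$ or $-I$. The conclusion follows. □

Consider a formula in $\nu$ variables whose clauses have exactly $k$ literals, repetitions being allowed. The entries below the diagonal are local coordinates of $SO(N)$ at $I$. So we can fix an integer $a_0\ge N\Pi$ such that any values of these entries in $[0,2\beta^{-a_0}]$ are attained by a rotation with $\|R-I\|\le\alpha/4$.

Put $L=\lceil\nu/(Db)\rceil$ and $L'=a_0+L+N\Pi$. Divide the variables into $DL$ blocks of $b$ bits, adding dummy variables if needed. Index the blocks by $(i,j,a)$, with $1\le j<i\le N$ and $a_0\le a<a_0+L$. An assignment is then a family of symbols $m_{ija}\in\{0,\dots,q-1\}$.

Let $\mathcal G$ be the set of integers in $[1,L']$ that are divisible by one of the primes. Then $|\mathcal G|\le\gamma L'/N^2$. A *guess* is a family of numbers

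$$g_{ilc}\in\{0,1/\beta,\dots,(\beta-1)/\beta\},\qquad1\le i,l\le N,\quad c\in\mathcal G.$$

There are at most $\beta^{\gamma L'}$ guesses.

Let a clause have its $r$th variable in the block $(i_r,j_r,a_r)$. We attach it to a shift $s$ such that

$$a_r-s_{j_r}+s_l\in\mathcal G\quad\text{for all }r\text{ and all }l\ne j_r.\tag{8}$$

To find $s$, use the Chinese remainder theorem to make $s_l$ congruent modulo $p_r$ to $a_r$ if $l=j_r$, and to $0$ otherwise. Then subtract $s_1$ from all coordinates and reduce them modulo $\Pi$ into their ranges.

For a given guess, the *readings* of this clause at $y\in R^N$ are

$$\xi_r(y)=\beta^{a_r-s_{j_r}}y_{i_r}-\sum_{l\ne j_r}g_{i_r,\,l,\,a_r-s_{j_r}+s_l},\qquad r=1,\dots,k.$$

Write $\langle\cdot\rangle$ for the distance to the nearest integer. To each $x\in\mathcal X$ we associate a test.

- A vector $y$ passes the test of $e_l$ if $\langle\beta^cy_i-g_{ilc}\rangle\le2/\beta$ for all $i$ and all $c\in\mathcal G$.
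- A vector $y$ passes the test of $x_s$ if, for each clause attached to $s$, there are symbols $m_1,\dots,m_k$ with $\langle\xi_r(y)-m_r/q\rangle\le1/(5q)$ for all $r$, and some $m_r$ makes the $r$th literal true.

Put $\rho=\beta^{-L'-1-N\Pi}/N$. Then $|x|\rho\le\beta^{-L'-1}$ for all $x\in\mathcal X$. We may assume that $\nu$ is large enough for $\rho\le\alpha/4$.

Call a point $z$ of the lattice $(\rho/N)Z^N$ *allowed* if, for some $x\in\mathcal X$ and some $z'\in\{z,-z\}$, we have $|z'-\hat x|\le\alpha/2$ and $|x|z'$ passes the test of $x$. This can be decided in time polynomial in $\nu$. Define

$$\psi(u)\equiv\sum_{z\text{ not allowed}}\big(1-|u-z|^2/\rho^2\big)_+^3.$$

LEMMA 7. *If the formula is satisfiable, there are a guess and a rotation $R$ such that $\psi=0$ on $RU$. If it is not satisfiable, then $\max_{RU}\psi\ge1/3$ for every guess and every rotation $R$.*

*Proof.* Suppose that a matrix $R$ satisfies $\langle\beta^cR_{il}-g_{ilc}\rangle\le3/\beta$ for all $i,l$ and all $c\in\mathcal G$, and that $|y-Rx_s|\le\beta^{-L'-1}$. Expanding $Rx_s$ and using (8), we find for each clause attached to $s$ that

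$$\big\langle\xi_r(y)-\beta^{a_r}R_{i_rj_r}\big\rangle\le\frac{3N-2}{\beta}<\frac1{5q}-\frac1\beta.\tag{9}$$

Given a satisfying assignment, choose a rotation with $\|R-I\|\le\alpha/4$ and

$$R_{ij}=\sum_a\frac{m_{ija}}q\,\beta^{-a}\qquad(i>j).$$

Since $q$ divides $\beta$, we have $\langle\beta^aR_{ij}-m_{ija}/q\rangle\le1/\beta$. Choose the guess so that $\langle\beta^cR_{il}-g_{ilc}\rangle\le1/\beta$.

Every $y$ within $\beta^{-L'-1}$ of $Rx$ then passes the test of $x$. This is immediate for $x=e_l$, and follows from (9) for $x=x_s$. Hence all lattice points within $\rho$ of $RU$ are allowed, and $\psi=0$ on $RU$.

Conversely, suppose that $\psi<1/3$ on $RU$ for some guess and some $R$. Each point of $RU$ has a lattice point within $\rho/2$. This lattice point is allowed, because $(3/4)^3>1/3$. Thus $h(RU,U)\le\alpha$.

Change the sign of $R$ if Lemma 6 requires it. By that lemma, the lattice point near $R\hat x$ is allowed through $x$ itself, with $z'=z$. So for each $x\in\mathcal X$, some $y$ within $\beta^{-L'-1}$ of $Rx$ passes the test of $x$.

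The tests of the $e_l$ give the hypothesis of (9). Define $m_{ija}$ by taking $m_{ija}/q$ nearest to $\beta^aR_{ij}$ modulo $1$. By (9), the symbols in each clause test satisfy

$$\langle\beta^{a_r}R_{i_rj_r}-m_r/q\rangle<\frac2{5q}<\frac1{2q}.$$

Hence $m_r=m_{i_rj_ra_r}$, and this assignment satisfies every clause. □

THEOREM 2. *Assume SETH, and fix $N\ge2$ and $\gamma>0$. No deterministic algorithm finds an $\epsilon$-optimal motion for all compact convex subsets of the unit ball of $R^N$ at cost $O(\epsilon^{-N(N-1)/4+\gamma})$.*

*Proof.* We may assume that $\gamma<1/2$. Fix a formula and a guess.

At any point, only a bounded number of terms of $\psi$ are nonzero. Thus $\psi$ is even, nonnegative and of class $C^2$, and its derivatives of order $j\le2$ are $O(\rho^{-j})$. Let $\eta=c\rho^2$, where $c$ is a small positive rational constant. Then $\eta\psi$ has small $C^2$ norm. Put

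$$\varphi(u)=|u|\big(1-\eta\psi(u/|u|)\big),\qquad\varphi(0)=0.$$

At a unit vector $u$, the Hessians of $\varphi$ and of $2|\cdot|-\varphi$ annihilate $u$ and are close to the identity on $u^\perp$. Hence both functions are convex. In particular, $\varphi$ is the support function of a centrally symmetric convex set $A\subset\bar B_1$. Let

$$K=2\,\mathrm{conv}(U)+\bar B_2.$$

The function $t\mapsto H(A,RK+t)$ is even and convex, so $t=0$ minimizes it. By (2),

$$H(A,RK)=3+\max_{v\in U,\ |u|=1}\big(\eta\psi(u)-|u-Rv|^2\big).$$

If $\psi(Rv)=0$, the gradient of $\psi$ also vanishes there, and Taylor's formula gives $\eta\psi(u)\le|u-Rv|^2$. By Lemma 7, a satisfiable formula has $\mathrm{opt}=3$ for some guess. An unsatisfiable formula has $\mathrm{opt}\ge3+\eta/3$ for every guess.

We next simulate the evaluations. For any motion, one of the points $2Rv+t$ has norm at least $2$ and lies outside $A$. Therefore (2) gives

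$$h(RK+t,A)=2+\max_{v\in U}\ \max_{|u|\le1}\big((2Rv+t)\cdot u-\varphi(u)\big),$$

$$h(A,RK+t)=\max_{|u|\le1}\Big(\varphi(u)-2|u|-\max_{v\in U}(2Rv+t)\cdot u\Big).$$

The functions maximized over $u$ are concave. They can be approximated in time polynomial in $\nu$ and in the number of digits involved. By Lemma 3, so can both directed distances.

Scale the sets by $1/4$ and take $\epsilon=\eta/50=\Theta(\beta^{-2L})$. For every guess, run the supposed algorithm and evaluate its output within $\epsilon$. The gap $\eta/12$ exceeds $3\epsilon$, so this decides satisfiability. The total time is

$$\beta^{\gamma L}\,\beta^{(D-2\gamma)L}\,\nu^{O(1)}\le2^{(1+\gamma/(2D))(1-\gamma/D)\nu}\,\nu^{O(1)}\le2^{(1-\gamma/(2D))\nu}\,\nu^{O(1)}.$$

The saving $\gamma/(2D)$ does not depend on $k$, which contradicts SETH. □

We remark that Theorem 2 bounds evaluations and operations together. It is not a bound on the number of evaluations alone.

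### 4.2. ARBITRARY COMPACT SETS

The classical lower bound for Lipschitz functions hides a small well in a plateau [13]. We realize this situation with Hausdorff distances.

THEOREM 3. *Fix $N\ge2$. Suppose that an algorithm, possibly randomized, accesses the sets only through evaluations, and finds an $\epsilon$-optimal motion with probability at least $1/2$ for all compact subsets of the unit ball. Then it makes $\Omega(\epsilon^{-N(N+1)/2})$ evaluations in the worst case, even if the evaluations are exact.*

*Proof.* Let $c_0=0$ and $c_i=4e_i$ for $1\le i\le N$, and let $0<\tau<1/4$. Let $g$ be a random motion, with uniform rotation and an independent translation uniform in $\bar B_{1/4}$. Define

$$A=\bar B_{33/4}\setminus\bigcup_{i=0}^NB_1(c_i),\qquad K_g=\bar B_8\setminus\bigcup_{i=0}^NB_\tau(g^{-1}c_i).$$

For every motion $M$ with translation $t$, we have $h(A,MK_g)=|t|+1/4$.

Say that $M$ *hits* $g$ if every $c_i$ lies in one of the holes of $MK_g$. If $M$ does not hit $g$, then

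$$h(MK_g,A)=\max\{1,|t|-1/4\}.$$

Indeed, the points outside $\bar B_{33/4}$ contribute $(|t|-1/4)_+$, and those inside contribute at most $1$. If $|t|<5/4$, all the $c_i$ lie in $M\bar B_8$, so one of them lies in $MK_g$ and contributes exactly $1$.

On the other hand, $H(A,gK_g)=1-\tau$. Hence every $\tau/2$-optimal motion hits $g$.

If a fixed $M$ hits $g$, there is a permutation $\pi$ with $|M^{-1}c_i-g^{-1}c_{\pi(i)}|<\tau$ for all $i$. The $c_i$ form an affine basis, so each $\pi$ confines $g$ to a set of diameter $O(\tau)$. The probability of a hit is therefore $O(\tau^{D+N})$.

Fix the random choices of an algorithm that makes at most $T$ evaluations. Until its first hit, the answers it receives do not depend on $g$. So it can succeed only if one of $T+1$ motions independent of $g$ hits $g$. It follows that $(T+1)\tau^{D+N}=\Omega(1)$. Scaling the sets by $1/9$ and taking $\tau=18\epsilon$ completes the proof. □

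## 5. Conclusion

In the evaluation model, the exponent of $1/\epsilon$ for Hausdorff matching under rigid motions is:

- $N(N+1)/2$ for arbitrary compact sets, where Lipschitz optimization attains it.
- At most $N(N-1)/4$ for convex sets, with equality for deterministic algorithms if SETH holds.

Reflections can be included by running the algorithm a second time on a mirror image of $K$.

Our bounds are asymptotic. We have not optimized the constants or the logarithmic factors, and we have not tested the method numerically. For explicitly given polytopes, we do not know whether the exponent in Corollary 1 can be lowered by sharing work between evaluations.
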